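# Linear and Quadratic Failure Laws for Rounding in Mean Field Multi-Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean field method of Koehl and Orland solves a multi-assignment problem by computing a fractional matrix at inverse temperature $\beta$ and rounding its entries. We ask how often this rounding is wrong when the $N_1\times N_2$ costs are independent, with densities bounded by $\phi$. Let $K=\phi N_1N_2/\beta$. For any constraints, the probability of an error at $\beta$ or at any lower temperature is at most $9K$. It is $O(K^2)$, with an absolute constant, if the number of partners of each task and each agent is limited to at most two consecutive values. Each bound is attained up to a constant factor by some family of problems. For wider ranges, the order depends on the entropy that the method attaches to the numbers of partners. For fixed constraints, and densities that are also bounded below on a common interval, the probability has order $1/\beta$ if this entropy is not stationary at the midpoint of some edge of the assignment polytope. Otherwise it is $O(1/\beta^2)$. Omitting this entropy restores the $O(K^2)$ bound for all constraints. In one family of random $n\times n$ multi-task problems, the omission lowers the required $\beta$ from order $n^2$ to $O(n^{3/2})$.

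**Keywords:** assignment problems; mean field approximation; rounding; smoothed analysis

## 1. Introduction

A multi-assignment problem asks for $k$ task–agent pairs of least total cost, with the number of partners of each task and each agent confined to a given interval. Koehl and Orland [1] approach it by annealing. At each inverse temperature $\beta$, a saddle point equation yields a fractional matrix $\overline G_\beta$, whose entries are eventually rounded to the nearest integer. To allow a variable number of partners, they give that number an entropy of its own. They prove that rounding is exact when $\beta>2A/\Delta$, where $A$ has order $N_1N_2$ and $\Delta$ is the cost gap between the two best assignments. Ties are broken by adding noise to the costs.

Once the costs are random, exactness is an event. How fast does the probability of a wrong rounding decay as the system is cooled, and does the new entropy affect the answer?

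Earlier guarantees pass through a measure of how isolated the optimum is. Kosowsky and Yuille [2] used the gap for balanced assignment. Cominetti and San Martín [3] proved exponential convergence for entropic penalties in linear programming, and Weed [4] made the rate explicit in terms of the gap. In the setting of smoothed analysis [5], the isolation lemma [6,7] gives $\mathbb P(\Delta\le x)\le 2\phi N_1N_2x$. Combined with [1], this bounds the failure probability by $O(\phi N_1^2N_2^2/\beta)$.

For Gaussian costs, Friedlander et al. [8] studied regularizations that are exact without rounding. Friedlander [9] then found the scale of the stability radius, which is $\sigma/(n\sqrt{\log n})$ for balanced assignment with noise level $\sigma$, together with an exponential limit law. That scale is more favorable than the one available for arbitrary bounded densities. However, the gap and the radius typically fall below $x$ with probability of order $x$, so sufficient conditions based on either leave a failure probability of order $1/\beta$. Belief propagation for matching has a similar inverse linear tail [10].

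We show that rounding can do better than these conditions suggest. If only two assignments compete, a symmetric entropy keeps the mean field matrix on the side of the cheaper one, however small the gap. An error then requires a third competitor. The entropy of the numbers of partners can break this symmetry. For independent costs with densities bounded by $\phi$, and with $K=\phi N_1N_2/\beta$, we

- Bound the failure probability by $9K$ for all constraints, which gains a factor of order $N_1N_2$ over the bound above;
- Prove an $O(K^2)$ bound when every interval contains at most two integers, and for all constraints once the extra entropy is omitted;
- Identify, for fixed constraints and densities also bounded below on a common interval, exactly when the original method fails with probability of order $1/\beta$.

The proofs use the change of variables from costs to mean field flows, whose Jacobian counts spanning forests. Section 2 sets up the problem, Sections 3 to 5 state the results, and Section 6 gives examples. The proofs are in the appendices.

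## 2. The Mean Field Solution and Its Freezing Point

### 2.1. Flows and Entropies

There are $N_1$ tasks and $N_2$ agents. An *assignment* is a binary matrix $G$ with $k$ ones whose row and column sums, the *degrees*, lie in prescribed integer intervals. Its cost is $U(G)=\sum_{i,j}C(i,j)G(i,j)$. We assume that at least two assignments exist. The constraints are *narrow* if every degree interval contains at most two integers. Balanced assignment, $k$-cardinality assignment and all problems with fixed degrees are narrow.

An assignment is a flow of value $k$ from a source to a sink. A *pair arc* $e=(i,j)$ carries $G(i,j)$. A *degree arc*, from the source to a task or from an agent to the sink, carries the corresponding degree. Each arc $\alpha$ thus has a flow $y_\alpha$ in an interval $[a_\alpha,b_\alpha]$. The real flows within these bounds form a polytope $\mathcal P$ whose vertices are the assignments. We identify a flow with its matrix, and discard all arcs whose flow is constant on $\mathcal P$.

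Let $s_\alpha(y)$ be the largest entropy of a probability law on $\{a_\alpha,\dots,b_\alpha\}$ with mean $y$. This function is strictly concave and symmetric about the midpoint. It vanishes at both endpoints, where its slope is infinite. The inverse of $-s_\alpha'$ is the function of [1],

$$g(x,a_\alpha,b_\alpha)=\frac{d}{dx}\ln\sum_{l=a_\alpha}^{b_\alpha}e^{lx}.$$

The mean field flow is the unique minimizer over $\mathcal P$ of

$$\beta U(y)-S(y),\qquad S(y)=\sum_\alpha s_\alpha(y_\alpha). \tag{1}$$

Its Lagrange conditions are the saddle point equations of [1], and its matrix is $\overline G_\beta$. We use no identification of this matrix with a Gibbs average.

### 2.2. Random Costs

Throughout, **the costs are independent and have densities bounded by $\phi$**. They need not be identically distributed. A fixed matrix perturbed by uniform noise on $[0,\varepsilon]$, as in [1], has $\phi=1/\varepsilon$. We write

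$$K=\phi N_1N_2/\beta .$$

Almost surely all assignments have distinct costs. Since $S$ is bounded, $\overline G_\beta$ tends to the optimum $G^*$ as $\beta\to\infty$. Rounding *succeeds* at $\beta$ if $\|\overline G_\beta-G^*\|_\infty<1/2$, where the norm is the largest absolute entry, and *fails* otherwise. The *freezing point* is

$$\beta^*=\sup\{\beta>0:\text{ rounding fails at }\beta\},$$

with $\sup\emptyset=0$. A bound on $\mathbb P(\beta^*\ge\beta)$ covers all lower temperatures at once, so it applies to any cooling schedule.

## 3. A Linear Bound for General Constraints

**Theorem 1.** *For any constraints and any $\beta>0$,*

$$\mathbb E\sup_{\beta'\ge\beta}\|\overline G_{\beta'}-G^*\|_\infty\le 6\ln(2)\,K .$$

*In particular, $\mathbb P(\beta^*\ge\beta)\le 9K$.*

**Proof.** See Appendix B. □

## 4. A Quadratic Bound

We also consider a *modified method*, in which the degree arcs are omitted from $S$ in Equation (1). The degree intervals remain as constraints. In the effective free energy of [1], this replaces each term $\beta^{-1}\ln\sum_{l=a}^be^{\beta l\lambda}$ by $\max(a\lambda,b\lambda)$.

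**Theorem 2.** *Suppose that either*

*(i) the constraints are narrow and the original method is used; or*

*(ii) the constraints are arbitrary and the modified method is used.*

*Then, for every $\beta>0$,*

$$\mathbb P(\beta^*\ge\beta)\le 2\times10^4\,K^2 .$$

*Consequently, $\mathbb E\beta^*\le 300\,\phi N_1N_2$.*

**Proof.** See Appendix C. □

The constants are not optimized. The finite mean is notable because $\mathbb E(1/\Delta)=\infty$ whenever the densities are bounded below on a common interval (Appendix D).

## 5. When the Linear Law Holds

We return to the original method. For two assignments $G$ and $G'$, define the *bias*

$$B(G,G')=\frac{d}{dt}S\big(G+t(G'-G)\big)\Big|_{t=1/2}=-B(G',G).$$

An edge $[G,G']$ of $\mathcal P$ is *biased* if $B(G,G')\ne0$. Arcs with $b_\alpha-a_\alpha=1$ contribute nothing to $B$, so any bias comes from wider degree intervals.

**Theorem 3.** *Fix the constraints. Let $G'$ be the second best assignment and $\Delta=U(G')-U(G^*)$. Each of the three events*

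$$\{\beta^*\ge\beta\},\qquad\{\text{rounding fails at }\beta\},\qquad\{\overline G_\beta\text{ rounds to }G'\}$$

*differs from $\{\beta\Delta<B(G^*,G')\}$ by an event of probability $O(\beta^{-2})$. The implied constant depends only on $\phi$ and the constraints. Moreover:*

*(i) If no edge of $\mathcal P$ is biased, all three probabilities are $O(\beta^{-2})$, and $\mathbb E\beta^*<\infty$.*

*(ii) If some edge is biased, and all the densities are bounded below by a positive constant on a common interval, all three probabilities have exact order $1/\beta$ as $\beta\to\infty$, and $\mathbb E\beta^*=\infty$.*

**Proof.** See Appendix D. □

In case (ii), the typical low temperature error is a feasible but suboptimal assignment. Checking the constraints after rounding does not detect it.

## 6. Examples

**Multi-task problems.** Suppose that every task goes to exactly one of $N_2\ge2$ agents, each with a load in $[a,b]$. If

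$$b-a\ge2\quad\text{and}\quad N_2a+2\le N_1\le N_2b-2,$$

then there is a biased edge. Indeed, give each agent $a$ tasks and then fill the agents one after another. The first and last loads, $l_1$ and $l_2$, differ by at least two. Moving one task from the first agent to the last follows an edge of $\mathcal P$, with bias $s'(l_2+\tfrac12)-s'(l_1-\tfrac12)>0$. This covers the examples of [1] with eight tasks, five agents and loads in $[0,4]$ or $[1,4]$.

The smallest case has two tasks, two agents and loads in $[0,2]$. Moving from loads $(2,0)$ to $(1,1)$ has bias $B=2\ln\frac{1+\sqrt{13}}2\approx1.67$. Take exponential costs of mean one. The optimum gives both tasks to one agent with probability $1/2$, and $\Delta$ is independently exponential with rate 2. By Theorem 3, rounding fails with probability $B/\beta+O(\beta^{-2})$.

**Sharpness.** The next two results show that the dependence on the size in Theorems 1 and 2 cannot be improved in general. In both, the costs are exponential with mean one, so $\phi=1$.

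**Proposition 1.** *Let $N_1,N_2\ge3$ and $k=1$, with all degree intervals equal to $[0,1]$. The original method fails at $\beta$ with probability at least an absolute positive constant times $\min(1,K^2)$.*

**Proposition 2.** *Let $N_1=N_2=k=n$, with every task assigned to exactly one agent and loads in $[0,n]$. As $n\to\infty$, uniformly for $\beta\ge22n$, the original method fails at $\beta$ with probability at least*

$$(1-o(1))\big(1-e^{-n^2/(250\beta)}\big).$$

*Its freezing point therefore has order $n^2$ in probability. The freezing point of the modified method is $O(n^{3/2})$ in probability.*

**Proof.** See Appendix E for both propositions. □

In Proposition 2 each task simply takes its cheapest agent. The slower freezing is due entirely to the degree entropy.

## 7. Conclusions

For independent costs with bounded densities, mean field rounding obeys a quadratic failure bound under narrow constraints, although near ties occur with linear probability. The entropy that extends the method to wider degree intervals can destroy this property, and Theorem 3 identifies when it does. Omitting that entropy restores the quadratic bound for all constraints. The price is a free energy that is concave but no longer smooth, and we have not studied the effect on a Newton solver.

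## Appendix A. The Response Matrix

Let $\mathcal T$ be the space of circulations on the arcs. A relative interior point of $\mathcal P$ lies strictly within all bounds, so $\mathcal P$ spans a translate of $\mathcal T$. The minimizer $y$ of Equation (1) also lies strictly within all bounds, because the entropies have infinite slope there. Define

$$z_\alpha=s_\alpha'(y_\alpha),\qquad w_\alpha=-1/s_\alpha''(y_\alpha),\qquad f_\alpha=\operatorname{dist}(y_\alpha,\mathbb Z).$$

Let $c$ equal $\beta C$ on the pair arcs and zero on the degree arcs. Stationarity reads

$$\langle c-z,\chi\rangle=0\quad\text{for all }\chi\in\mathcal T. \tag{A1}$$

Let the columns of $Q$ be the fundamental cycles of a spanning forest. Put $W=\operatorname{diag}(w)$ and

$$M=Q\,(Q^{\mathsf T}W^{-1}Q)^{-1}Q^{\mathsf T}.$$

By the implicit function theorem, $y$ is smooth in $c$, with $dy=-M\,dc$. Writing a dot for $d/d\beta$, we obtain $\beta\dot y=-Mc=-Mz$. Every arc lies on a cycle, so $M_{\gamma\gamma}>0$. We set

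$$M^\gamma_{\alpha\alpha'}=M_{\alpha\alpha'}-\frac{M_{\alpha\gamma}M_{\gamma\alpha'}}{M_{\gamma\gamma}},\qquad D_{\alpha\gamma}=M_{\alpha\alpha}M_{\gamma\gamma}-M_{\alpha\gamma}^2=M_{\gamma\gamma}M^\gamma_{\alpha\alpha}.$$

The matrix $M^\gamma$ is the response when the flow on $\gamma$ is held fixed.

For a pair arc $e$, write $e\sim\alpha$ if $\alpha$ is $e$ itself or the degree arc of its task or of its agent. Each $e$ is related to at most three arcs. The next two lemmas are standard facts about electrical networks; the second is the transfer current theorem [11].

**Lemma A1.** *For all arcs $\alpha,\alpha'$, we have $|M_{\alpha'\alpha}|\le M_{\alpha\alpha}$. Moreover, $M_{\alpha e}\ge0$ for $e\sim\alpha$, and $\sum_{e\sim\alpha}M_{\alpha e}=M_{\alpha\alpha}$. The same statements hold for each $M^\gamma$.*

**Proof.** The column $I=M\mathbf 1_\alpha$ is a circulation, and $\langle\chi,W^{-1}I\rangle=\chi_\alpha$ for all $\chi\in\mathcal T$. Decompose $I$ into a positive combination of simple cycles $\chi$ that agree in sign with $I$. Each has $\chi_\alpha=\langle\chi,W^{-1}I\rangle>0$, so each traverses $\alpha$ forward. Their weights therefore sum to $I_\alpha=M_{\alpha\alpha}$, which gives the first claim.

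If $\alpha$ is a degree arc, each cycle uses exactly one pair arc at the same task or agent, and traverses it forward. This gives the second claim. For $M^\gamma$, repeat the argument on the space $\{\chi\in\mathcal T:\chi_\gamma=0\}$. □

In particular,

$$\beta\|\dot y\|_\infty\le\sum_\alpha|z_\alpha|M_{\alpha\alpha}. \tag{A2}$$

Choose a maximal acyclic set of arcs $T$ with probability $\mathbb P_T$ proportional to $\prod_{\alpha\in T}w_\alpha$. Call the arcs outside $T$ its *chords*.

**Lemma A2.** *For distinct arcs $\alpha$ and $\gamma$,*

$$M_{\alpha\alpha}=w_\alpha\,\mathbb P_T(\alpha\notin T),\qquad D_{\alpha\gamma}=w_\alpha w_\gamma\,\mathbb P_T(\alpha,\gamma\notin T).$$

**Proof.** The matrix $W^{-1/2}MW^{-1/2}$ is the orthogonal projection onto the range of $W^{-1/2}Q$. By the Cauchy–Binet formula, its principal minors are the inclusion probabilities of a random set of rows $R$, chosen with weight $\det(Q_R)^2\prod_{\alpha\in R}w_\alpha^{-1}$. The determinant is $\pm1$ when $R$ is the set of chords of some $T$, and zero otherwise. □

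## Appendix B. Proof of Theorem 1: The Linear Bound

We first show that, for every interval $J\subset[a_\alpha,b_\alpha]$ of length at most one,

$$\int_J|s_\alpha'|\le2\ln2. \tag{A3}$$

If $b_\alpha-a_\alpha=1$, the integral over the whole range is $2\ln2$. Otherwise, recall that $|s_\alpha'|$ is symmetric and decreases on the left half of its range. Reflect the part of $J$ lying in the right half, and slide the two pieces to the left without overlap. This bounds the integral by $s_\alpha(a_\alpha+1)$. The latter is at most $2\ln2$, the entropy of the geometric law with mean one.

Fix $e\sim\alpha$ and all costs except $C_e$. By Lemma A1,

$$0\le-\frac{\partial y_\alpha}{\partial C_e}=\beta M_{\alpha e}\le\beta M_{ee}=-\frac{\partial y_e}{\partial C_e}.$$

As $C_e$ runs over $\mathbb R$, the flow $y_\alpha$ thus moves monotonically through an interval of length at most one. Changing variables and using Equation (A3), we get

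$$\mathbb E\big(|z_\alpha|M_{\alpha e}\big)\le2\ln(2)\,\phi/\beta .$$

There are at most $3N_1N_2$ related pairs. Lemma A1 and Equation (A2) therefore give $\mathbb E\,\beta\|\dot y\|_\infty\le6\ln(2)K$. Since the flow tends to $G^*$,

$$\mathbb E\sup_{\beta'\ge\beta}\|\overline G_{\beta'}-G^*\|_\infty\le\int_\beta^\infty\mathbb E\|\dot y\|_\infty\,d\beta'\le6\ln(2)\,K .$$

Markov's inequality gives the last assertion, as $12\ln2<9$. □

## Appendix C. Proof of Theorem 2: The Quadratic Bound

Appendices C.1–C.4 treat case (i). In that case every arc has $b_\alpha-a_\alpha=1$, so

$$w_\alpha=f_\alpha(1-f_\alpha)\ge\tfrac12f_\alpha,\qquad|z_\alpha|=\ln\frac{1-f_\alpha}{f_\alpha},\qquad w_\alpha|z_\alpha|\le\tfrac12-f_\alpha. \tag{A4}$$

The last inequality holds because $(\tfrac12-f_\alpha)/w_\alpha=\sinh|z_\alpha|$. This is where the symmetry of the entropy enters: it makes $z_\alpha$ vanish at the rounding threshold.

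### Appendix C.1. A Two-Dimensional Change of Variables

**Lemma A3.** *For every measurable $\psi\ge0$ on $[0,\frac12]^2$,*

$$\mathbb E\sum_\alpha\sum_{e'}D_{\alpha e'}\,\psi(f_\alpha,f_{e'})\le12K^2\iint\psi,$$

*where $\alpha$ runs over all arcs and $e'$ over the pair arcs.*

**Proof.** By Lemma A1,

$$D_{\alpha e'}=\sum_{e\sim\alpha}M_{e'e'}M^{e'}_{\alpha e}.$$

All terms are non-negative, and a term with $e=e'$ vanishes. Consider a term with $e\neq e'$, and fix all costs other than $C_e$ and $C_{e'}$.

For fixed $C_e$, the map $C_{e'}\mapsto y_{e'}$ is a bijection from $\mathbb R$ onto $(0,1)$, with derivative $-\beta M_{e'e'}$. Use $y_{e'}$ as a coordinate in place of $C_{e'}$. For fixed $y_{e'}$, the map $C_e\mapsto y_\alpha$ is monotone, with derivative $-\beta M^{e'}_{\alpha e}$. Each of $y_\alpha$ and $y_{e'}$ ranges within a unit interval, on which the distance to $\mathbb Z$ is two-to-one. Hence

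$$\mathbb E\big[M_{e'e'}M^{e'}_{\alpha e}\,\psi(f_\alpha,f_{e'})\big]\le\frac{4\phi^2}{\beta^2}\iint\psi .$$

There are at most $3(N_1N_2)^2$ terms. □

Lemma A1, applied to $M^\alpha$, also gives $M^\alpha_{\gamma\gamma}\le\sum_{e'\sim\gamma}M^\alpha_{e'e'}$. Multiplying by $M_{\alpha\alpha}$ and summing over all arcs $\gamma$, we obtain

$$\sum_\gamma D_{\alpha\gamma}\le3\sum_{e'}D_{\alpha e'}. \tag{A5}$$

### Appendix C.2. A Function That Detects Errors

Let $\rho(f)=\min(f,\frac12-f)$, so that $\rho(f_\alpha)$ is the distance from $y_\alpha$ to $\frac12\mathbb Z$. Define

$$\epsilon=\tfrac12-\max_\alpha f_\alpha,\qquad\delta=\max_\alpha\rho(f_\alpha),\qquad\Theta=\Big(1-\frac{2\epsilon}\delta\Big)^+ .$$

The function $\Theta$ vanishes whenever the nonzero $f_\alpha$ all share one value below $\frac12$, which is the situation when only two assignments compete.

Almost surely, $\delta>0$ for all $\beta$. Indeed, $\delta=0$ forces every $f_\alpha$ to equal $\frac12$, so that $z=0$. The fractional flow $y$ would then minimize $U$ on $\mathcal P$, contradicting uniqueness of the optimum.

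Both $\epsilon$ and $\delta$ are 1-Lipschitz functions of $y$ in the maximum norm. Thus $\Theta$ is locally Lipschitz in $\beta$, and almost everywhere

$$|\dot\Theta|\le\frac{3\|\dot y\|_\infty}{\delta}\,\mathbf 1\{\Theta>0\}. \tag{A6}$$

If $\beta^*\ge\beta$, continuity gives some $\beta'\ge\beta$ at which an entry of the matrix equals $\frac12$. There $\Theta=1$. On the other hand, $\Theta=0$ for all sufficiently large inverse temperatures. It follows that

$$\mathbb P(\beta^*\ge\beta)\le\int_\beta^\infty\mathbb E|\dot\Theta|\,d\beta'. \tag{A7}$$

### Appendix C.3. An Error Requires Two Chords

**Lemma A4.** *If $\Theta>0$, then*

$$\sum_\alpha|z_\alpha|M_{\alpha\alpha}\le\frac{32}3\sum_\alpha\sum_{\gamma\ne\alpha}D_{\alpha\gamma}\,(6+|z_\alpha|).$$

**Proof.** Fix any $T$. Let $\alpha_1$ be a chord with the largest $f_\alpha$, and put

$$\tau=\tfrac12-f_{\alpha_1},\qquad\sigma=\sum_{\alpha\notin T,\ \alpha\ne\alpha_1}f_\alpha,\qquad\Sigma=f_{\alpha_1}+\sigma .$$

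Ignoring the bounds, a flow is determined by its values on the chords. Changing one chord by $t$ changes each arc by at most $|t|$. If the chord values are all integers, or all multiples of $\frac12$, the same is true on every arc.

Rounding every chord therefore shows that $\max_\alpha f_\alpha\le\Sigma$, that is, $\epsilon\ge\tau-\sigma$. Moving $\alpha_1$ to the middle of its range and rounding the other chords shows that $\delta\le\tau+\sigma$. Since $\Theta>0$ means $2\epsilon<\delta$, and since $\delta\le\frac14$, we conclude that

$$\tau<3\sigma\qquad\text{and}\qquad\Sigma>\tfrac38 .$$

By Equation (A4), $w_{\alpha_1}|z_{\alpha_1}|\le\tau<3\sigma$ and $f_\alpha\le2w_\alpha$. Hence

$$\sum_{\alpha\notin T}w_\alpha|z_\alpha|\le\sum_{\alpha\notin T,\ \alpha\ne\alpha_1}w_\alpha(6+|z_\alpha|).$$

Every chord $\alpha\ne\alpha_1$ has $f_\alpha\le\Sigma/2$, so

$$\sum_{\gamma\notin T,\ \gamma\ne\alpha}w_\gamma\ge\tfrac12(\Sigma-f_\alpha)\ge\tfrac14\Sigma>\tfrac3{32}.$$

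Combining the last two inequalities gives

$$\sum_{\alpha\notin T}w_\alpha|z_\alpha|\le\frac{32}3\sum_{\substack{\alpha,\gamma\notin T\\\alpha\ne\gamma}}w_\alpha w_\gamma(6+|z_\alpha|).$$

Average over $T$ and apply Lemma A2. □

### Appendix C.4. Completion of Case (i)

For any two arcs, $\delta\ge\sqrt{\rho(f_\alpha)\rho(f_{e'})}$. Equations (A2), (A5) and (A6), together with Lemma A4, yield

$$\beta|\dot\Theta|\le96\sum_\alpha\sum_{e'}D_{\alpha e'}\,\psi(f_\alpha,f_{e'}),\qquad\psi(f,f')=\frac{6+\ln\frac{1-f}f}{\sqrt{\rho(f)\rho(f')}}.$$

Splitting the range at $\frac14$, we find

$$\int_0^{1/2}\frac{df}{\sqrt{\rho(f)}}=2,\qquad\int_0^{1/2}\ln\frac{1-f}f\,\frac{df}{\sqrt{\rho(f)}}\le2+\ln4+\ln3<4.5 .$$

Thus $\iint\psi\le33$, and Lemma A3 gives $\mathbb E\,\beta|\dot\Theta|\le38016\,K^2$. Equation (A7) now gives $\mathbb P(\beta^*\ge\beta)\le19008\,K^2$. Integrating $\min(1,2\times10^4K^2)$ over $\beta$ proves the bound on the mean.

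### Appendix C.5. Case (ii)

Here we work with the pair arcs only, and write $G(c)$ for the minimizer. Since $s_e''\le-4$, this map is Lipschitz and satisfies

$$4\|G(c)-G(c')\|_2^2\le-\langle c-c',\,G(c)-G(c')\rangle. \tag{A8}$$

The flow on each pair arc still lies strictly between zero and one.

For a given $c$, record which degree arcs are at a bound, and at which bound. Delete these arcs and contract the other degree arcs. This leaves a network of pair arcs with integer supplies. By convexity, $G(c)$ equals the mean field flow of that network, which is a smooth function of $c$.

There are finitely many such networks. Two locally Lipschitz maps have the same derivative at almost every point where they coincide. Hence, for almost every $c$, we have $dG=-M\,dc$, where $M$ is the response matrix of the corresponding network. By Fubini's theorem, for almost every $C$ this holds at $c=\beta C$ for almost every $\beta$. Equation (A2), Lemma A2 and Appendices C.2 and C.3 now apply without change, and Equation (A5) is not needed.

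It remains to replace Lemma A3. Fix all costs except those of two pair arcs $e$ and $e'$. The Lipschitz map $(C_e,C_{e'})\mapsto(G_e,G_{e'})$ has Jacobian $\beta^2D_{ee'}$ almost everywhere.

Suppose that two points have the same image. By Equation (A8), they have the same minimizer, which is then also the minimizer along the segment joining them. The Jacobian therefore vanishes at either point if it exists there. So the map is injective on the set where its Jacobian is nonzero, and the area formula gives

$$\mathbb E\big[D_{ee'}\,\psi(f_e,f_{e'})\big]\le\frac{4\phi^2}{\beta^2}\iint\psi .$$

The computation of Appendix C.4 then applies, with a smaller constant. □

## Appendix D. Proof of Theorem 3: The Effect of the Bias

The assignments $G^*$ and $G'$ are adjacent in $\mathcal P$, because some edge at $G'$ lowers the cost and only $G^*$ is cheaper. Let $\Delta'$ be the gap from the best to the third best assignment, with $\Delta'=\infty$ if there is none. Put

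$$\xi=\beta\Delta,\qquad L=\beta\Delta',\qquad B=B(G^*,G').$$

**Lemma A5.** *There are positive constants $\xi_0$, $L_0$ and $\kappa$, depending only on the constraints, with $\xi_0$ larger than every bias, such that:*

*(a) Rounding succeeds if $\xi\ge\xi_0$.*

*(b) If $\xi<\xi_0$ and $L\ge L_0$, then $\overline G_\beta$ rounds to $G^*$ when $\xi>B+e^{-\kappa L}$, and to $G'$ when $\xi<B-e^{-\kappa L}$.*

**Proof.** Write $y$ as a convex combination of assignments. Optimality gives $\beta(U(y)-U(G^*))\le\max S$. The total weight outside $G^*$ is thus at most $\max S/\xi$, which proves (a). This is the argument of [1].

For (b), we adapt the mixture argument of [4]. Let $\chi=G'-G^*$, viewed as a circulation, and write

$$y=(1-\eta)y^0+\eta Y,\qquad y^0=G^*+t\chi,\quad 0\le t\le1,$$

where $Y$ is a convex combination of the remaining assignments. By concavity and symmetry, moving the argument of $s_\alpha$ by $h$ changes its value by at most

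$$s_\alpha(a_\alpha+h)\le(1+h)\ln(1+h)-h\ln h .$$

Comparing the objective at $y$ and at $y^0$, we get

$$\eta(L-\xi)\le S(y)-S(y^0)\le\kappa_1\eta\ln(e/\eta),$$

with $\kappa_1$ depending only on the constraints. Hence $\eta\le e^{1-(L-\xi_0)/\kappa_1}$, which is small when $L_0$ is large.

Equation (A1) gives

$$\xi=\sum_{\alpha:\ \chi_\alpha\ne0}\chi_\alpha s_\alpha'(y_\alpha).$$

Let $m=(G^*+G')/2$, and write $y_\alpha=m_\alpha+t_\alpha\chi_\alpha$ on these arcs. Then $t_\alpha=t-\frac12+O(\eta)$. Each term of the sum decreases with $t_\alpha$ and is smooth near $t_\alpha=0$, where the sum equals $B$.

It follows that $t\ge\frac12-\eta$ implies $\xi\le B+O(\eta)$, and that $t\le\frac12+\eta$ implies $\xi\ge B-O(\eta)$. Choose $\kappa<1/\kappa_1$, and take $L_0$ so large that these errors are at most $e^{-\kappa L}$.

If $\xi>B+e^{-\kappa L}$, then $t<\frac12-\eta$, so $\|\overline G_\beta-G^*\|_\infty\le t+\eta<\frac12$. The other case is symmetric. □

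Consider the exceptional event

$$\mathcal E=\{L<L_0\}\cup\{|\xi-B|\le e^{-\kappa L}\}.$$

We estimate its probability by an elementary bound on two gaps; finer bounds of this kind appear in [12]. Three distinct binary matrices are affinely independent, so their two differences have a nonzero integer $2\times2$ minor. The corresponding two cost differences therefore have joint density at most $\phi^2$.

For each ordered triple of assignments, $\mathcal E$ confines $(\Delta,\Delta')$ to a region of area at most $\beta^{-2}(L_0^2+2/\kappa)$. Summing over the triples gives $\mathbb P(\mathcal E)=O(\beta^{-2})$. If there are only two assignments, $\mathcal E$ has probability zero.

Outside $\mathcal E$, the inequality $\xi<B$ implies that $\overline G_\beta$ rounds to $G'$. The inequality $\xi>B$ implies success at $\beta$. It also implies success at every larger inverse temperature, since $\xi$ and $L$ both increase. This proves the main assertion, and (i) follows.

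For (ii), take an edge $[G_1,G_2]$ with $B(G_1,G_2)>0$. Choose costs $C^0$ whose optimal assignments are exactly $G_1$ and $G_2$. All assignments have $k$ pairs, so we may rescale $C^0$ and add a constant to place every entry in the interior of the common interval.

In a small box around $C^0$, the two best assignments are $G_1$ and $G_2$. For small $x$, the part of this box where $0<U(G_2)-U(G_1)<x$ has probability at least a constant times $x$. Taking $x=B(G_1,G_2)/\beta$ gives the lower bound of order $1/\beta$, and Theorem 1 gives the upper bound. The same argument, applied to any edge, shows that $\mathbb E(1/\Delta)=\infty$. □

## Appendix E. Proofs of Propositions 1 and 2

### Appendix E.1. Proposition 1

Let $e_0$ be the cheapest entry, and suppose that rounding succeeds. Then $e_0$ and its two degree arcs carry more than $\frac12$, and all other arcs carry less.

Let $e$ lie outside the row and the column of $e_0$. Apply Equation (A1) to the cycle formed by $e$, $e_0$ and their four degree arcs. All six terms are positive, so $z_e\le\beta(C_e-C_{e_0})$. If $\beta(C_e-C_{e_0})\le\ln3$, it follows that $y_e\ge\frac14$. Two such entries would make the total flow exceed one.

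Given $e_0$, the differences $C_e-C_{e_0}$ are independent exponentials of mean one. The failure probability is therefore at least

$$\mathbb P\Big(\operatorname{Bin}\big((N_1-1)(N_2-1),\,1-3^{-1/\beta}\big)\ge2\Big),$$

which is at least an absolute constant times $\min(1,K^2)$. □

### Appendix E.2. Proposition 2

Let $j(i)$ be the cheapest agent of task $i$, and put $R_{ij}=C(i,j)-C(i,j(i))$. The $j(i)$ are independent and uniform. Given them, the $R_{ij}$ with $j\ne j(i)$ are independent exponentials of mean one.

By the law of large numbers for occupancy counts, the following hold in $G^*$ with probability $1-o(1)$:

- At least $n/3$ agents are idle;
- At least $n/4$ tasks belong to agents with load three or more;
- At least two agents have load three or more.

We condition on a choice of the $j(i)$ with these properties.

Let $s$ be the entropy for the interval $[0,n]$, and let $y_j$ be the mean field load of agent $j$. For fixed $y$, we have $s'(y)\to\ln(1+1/y)$ as $n\to\infty$. Thus, for large $n$, $s'(1)<1$ and $s'(1)-s'(\frac32)>0.1$.

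Call an idle agent $j$ *obstructing* if some task $i$, whose agent has load at least three, satisfies

$$\beta R_{ij}<0.1\qquad\text{and}\qquad\sum_{i'\ne i}e^{1-\beta R_{i'j}/2}<\tfrac12 .$$

We claim that rounding fails if such an agent exists. Suppose that it succeeds. Every agent with optimal load at least three then has mean field load above $\frac32$. There are two such agents, so all mean field loads are below $n-1$. For any task $i'$, Equation (A1) gives

$$\beta R_{i'j}=z_{i'j}-z_{i'j(i')}+s'(y_j)-s'(y_{j(i')}). \tag{A9}$$

The two entries involved sum to at most one, so $-z_{i'j(i')}\le z_{i'j}$. Also, $s'(y_{j(i')})\ge-s'(1)>-1$.

If $y_j\ge1$, Equation (A9) yields $z_{i'j}\ge\beta R_{i'j}/2-1$, and hence $\overline G_\beta(i',j)\le e^{1-\beta R_{i'j}/2}$. Summing over $i'\ne i$ and using $\overline G_\beta(i,j)<\frac12$ gives $y_j<1$, a contradiction.

Therefore $y_j<1$. Since $z_{ij}>0>z_{ij(i)}$, Equation (A9) with $i'=i$ now gives $\beta R_{ij}>s'(1)-s'(\frac32)>0.1$, again a contradiction. This proves the claim.

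The sum in the definition has mean at most $2en/\beta$. For $\beta\ge22n$, it is below $\frac12$ with probability at least $\frac12$. The defining events for different tasks $i$ are disjoint. Each idle agent is thus obstructing with probability at least $\frac n8(1-e^{-0.1/\beta})$, independently of the others.

With at least $n/3$ idle agents, the conditional failure probability is at least $1-e^{-n^2/(250\beta)}$ for large $n$. Together with Theorem 1, this shows that $\beta^*$ has order $n^2$ in probability.

For the modified method, the load constraints are vacuous, and the problem splits into $n$ problems with one task each. Theorem 2(ii) and a union bound give $\mathbb P(\beta^*\ge\beta)\le2\times10^4\,n^3/\beta^2$. □
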